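\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Abf}{\mathbf{A}}
\newcommand{\Bbf}{\mathbf{B}}
\newcommand{\Gbf}{\mathbf{G}}
\newcommand{\Hbf}{\mathbf{H}}
\newcommand{\Jbf}{\mathbf{J}}
\newcommand{\Kbf}{\mathbf{K}}
\newcommand{\Mbf}{\mathbf{M}}
\newcommand{\Pbf}{\mathbf{P}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\Ubf}{\mathbf{U}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\defeq}{\stackrel{\text{\tiny def}}{=}}
\newcommand{\sP}{\#\mathsf{P}}

\begin{document}

\title{Randomization Turns Holomorphic Mean Square Approximations\\ of the Permanent into Exact Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
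\maketitle

\begin{abstract}
We show that randomizing with signs and permutations can turn an inexact formula into an exact algorithm.
Let $f$ be a polynomial, or an entire function, of the entries of an $n\times n$ matrix, and suppose its correlation with the permanent on complex Gaussian matrices is at least $1/\mathrm{poly}(n)$.
Then polynomially many evaluations of $f$ solve any counting problem of size $n^{c}$ exactly, for an absolute constant $c>0$.
If $f$ can be evaluated in polynomial time, a correlation of $2^{-n^{c}}$ already collapses the polynomial hierarchy.
Estimating Gaussian permanents is therefore hard at the error level conjectured by Aaronson and Arkhipov, provided that the estimator is holomorphic and its error is measured in mean square.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Let $\Abf\in\Cb^{n\times n}$ and $[n]\defeq\{1,\ldots,n\}$. The subject of this paper is formulas that are meant to compute the permanent
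\[
\per(\Abf)=\sum_{\sigma\in S_n}\prod_{i=1}^n a_{i\sigma(i)},
\]
but whose coefficients are only roughly right. By a formula we mean a polynomial, or more generally an entire function, $f(\Abf)=\sum_\alpha f_\alpha\Abf^\alpha$. Here $\alpha$ ranges over $n\times n$ matrices of nonnegative integers and $\Abf^\alpha\defeq\prod_{i,j}a_{ij}^{\alpha_{ij}}$. With $\alpha!\defeq\prod_{i,j}\alpha_{ij}!$, we use the inner product and norm
\begin{equation} \label{eq:norm}
\langle f,g\rangle\defeq\sum_\alpha \alpha!\,f_\alpha\overline{g_\alpha}=\Eb\big[f(\Gbf)\overline{g(\Gbf)}\big],\qquad \|f\|^2\defeq\langle f,f\rangle,
\end{equation}
where $\Gbf$ has i.i.d.\ standard complex Gaussian entries. For a multilinear formula, $\|f\|$ is the Frobenius norm of the coefficient tensor. In particular, $\|\per\|^2=n!$.

Malik and Becker \cite{malik} studied matrix multiplication formulas whose coefficient tensors have a fixed error in Frobenius norm. They showed that applying random signs and permutations to the input, and rescaling the output, makes such a formula correct in expectation. An unbiased estimate is still far from an exact answer, since averaging needs four times as many samples for each additional bit. This leaves open whether randomization can make an inexact formula as good as an exact one. The permanent has the same kind of symmetry as the matrix product, and we show that in its case the answer is yes, up to polynomial overhead. We only ask for the following weak form of accuracy.

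\begin{definition}[Approximate permanent computation] \label{def:APC}
Let $0<\rho\le1$. An entire function $f:\Cb^{n\times n}\to\Cb$ with $1\le\|f\|\le2^{n^2}$ is an \emph{approximate permanent computation} with parameters $n$ and $\rho$, or an $(n,\rho)$-APC, if
\[
|\langle f,\per\rangle|\ge\rho\,\|f\|\,\|\per\|.
\]
To \emph{evaluate} $f$ is to return $f(\Abf)$ to within $2^{-b}$, given $\Abf$ with Gaussian rational entries and $b$ in unary.
\end{definition}

The bounds on $\|f\|$ only fix a scale for rounding. If $\|f-\per\|\le\tau\sqrt{n!}$ for a constant $\tau<1$, then $f$ is an $(n,\sqrt{1-\tau^2})$-APC for large $n$. A relative error of 99\% is thus allowed. Two obstacles separate an APC from an exact algorithm.

\begin{itemize}
\item \textbf{Error on structured inputs.} The hypothesis is an average over Gaussian matrices. Matrices that encode counting problems look nothing like Gaussian matrices, and on any one of them the error of $f$ can be exponentially larger than the permanent.
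\item \textbf{Ill conditioning.} Our randomization reduces the first obstacle to an error that acts like an inverse polynomial perturbation of the input. When the terms of a permanent nearly cancel, such a perturbation can still destroy every digit of the answer.
\end{itemize}

Our results are as follows.
\begin{itemize}
\item We give a randomization of APCs which is unbiased up to a fixed scalar, and whose second moment on every sufficiently small input matrix obeys the kind of bound that a backward stable algorithm obeys (Propositions~\ref{prop:expectation} and~\ref{prop:moment}).
\item We encode arbitrary counting problems in well-conditioned permanents (Proposition~\ref{prop:instances}).
\item Given an oracle that evaluates any $(n,\rho)$-APC, we count the satisfying assignments of any Boolean circuit of size at most $c_0n^{1/112}$ exactly, in randomized time polynomial in $n$ and $1/\rho$ (Theorem~\ref{thm:main}). Here $c_0>0$ is an absolute constant.
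\item If $(n,2^{-n^\gamma})$-APCs can be evaluated in polynomial time for some $\gamma<1/112$, then the polynomial hierarchy collapses (Theorem~\ref{thm:small}). A correlation of $e^{-n/2}$ is easy to achieve (Example~\ref{ex:rowsum}).
\item For constant relative error in mean square, Theorem~\ref{thm:main} extends to polynomials of degree at most $n$ on real Gaussian matrices, and to polynomials of degree at most $2n$ that estimate $|\per(\Gbf)|^2$ (Proposition~\ref{prop:nonholomorphic}).
\end{itemize}

Since the overhead is a large polynomial, these results say nothing about the exponent of matrix multiplication.

\subsection{Related work} \label{sec:related-work}

Bini \cite{bini} converts approximate bilinear formulas into exact ones by interpolation. That method needs a family of formulas whose error tends to zero, whereas here, as in \cite{malik}, there is one formula with a fixed error. Our scheme and Proposition~\ref{prop:expectation} are adapted from \cite{malik}. For one particular formula, randomizing in this way gives the permanent estimator of Gurvits \cite{gurvits,hance}.

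Valiant \cite{valiant} proved that the permanent is $\sP$-hard. Over large finite fields it is also hard to compute exactly on a fraction of the inputs \cite{lipton,cai}. Aaronson and Arkhipov \cite{aa} conjectured that it remains $\sP$-hard to estimate $\per(\Gbf)$ for most Gaussian matrices with inverse polynomial relative error. This Permanent-of-Gaussians conjecture underlies the claimed quantum advantage of boson sampling. Koehler and Leung \cite{koehler} recently proved the accompanying anticoncentration conjecture, so relative error and additive error on the scale $\sqrt{n!}$ are now interchangeable up to polynomial factors.

The known hardness proofs extrapolate polynomials, and they need very small errors \cite{aa,bfll}. The strongest result we know of is due to Bouland, Datta, Fefferman and Hern\'andez \cite{bdfh}. It requires relative error $\exp(-O(n^\delta))$ for an arbitrary fixed $\delta>0$, and uses an $\mathsf{NP}$ oracle in the reduction. Those results apply to arbitrary estimators. Ours require holomorphy (or a degree bound) and a mean square guarantee, so they do not settle the conjecture. Within that class they reach constant relative error and go well beyond it. We are not aware of an earlier hardness result at this error level, even for estimators given by general arithmetic circuits. Polynomial estimators of low degree were studied by Kalai and Kindler \cite{kalai}, and the testing of approximate permanent oracles by Arora et al.\ \cite{arora}.

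Several of our ingredients have precedents. Padding a small matrix with a large block of ones and extracting a coefficient are both used in \cite{bdfh}, there as part of an extrapolation argument. The use of error detection to make a hardness proof tolerate noise appears in the work of Fujii \cite{fujii} and in \cite{bfll}. Our encoding splits bits into additive shares, as in the private circuits of Ishai, Sahai and Wagner \cite{isw}. Counting zeros of cubic polynomials over $\mathbb{F}_2$ was shown to be hard in \cite{ek}, and Rudolph \cite{rudolph} encoded such counts in permanents. Representing a bit by two columns, and recovering a count from signs or from multiplicative estimates, follow Aaronson \cite{aaronson}. The main new steps are Propositions~\ref{prop:moment} and~\ref{prop:instances}.

\section{Randomization of approximate computation for the permanent} \label{sec:randomization}

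Section~\ref{sec:exact} defines the scheme and bounds its first two moments. Section~\ref{sec:finite} shows that it can be run with polynomially many bits.

\subsection{In exact arithmetic} \label{sec:exact}

We use a formula for $n\times n$ matrices to estimate the permanent of a much smaller matrix $\Hbf\in\Cb^{h\times h}$, where $1\le h<n$. Put $m\defeq n-h$, and let $\Jbf_m$ be the $m\times m$ matrix of ones. Let $s_i(j)$, $(i,j)\in[2]\times[n]$, be uniformly random $(n+1)$th roots of unity, and let $\pi_1,\pi_2$ be uniformly random permutations of $[n]$, all independent. The roots of unity take the place of the random signs in \cite{malik}, because $f$ need not be multilinear. Let $\Sbf_i$ be the diagonal matrix with entries $s_i(j)$, let $\Pbf_i$ be the permutation matrix with ones in the positions $(\pi_i(j),j)$, and put $\Mbf_i\defeq\Sbf_i\Pbf_i$.

\begin{definition}[Randomized approximate permanent computation] \label{def:RandAPC}
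For an entire function $f$ with $\|f\|<\infty$, define
\begin{equation} \label{eq:f-hat}
\hat f(\Hbf)\defeq\frac{1}{m!\,\det(\Sbf_1\Sbf_2)}\;[x^hy^m]\,f\big(\Mbf_1(x\Hbf\oplus y\Jbf_m)\Mbf_2^\top\big),
\qquad
\theta\defeq\frac{\langle f,\per\rangle}{n!},
\end{equation}
where $\oplus$ forms a block diagonal matrix and $[x^hy^m]$ extracts a Taylor coefficient.
\end{definition}

Note that $\hat f(\Hbf)$ is linear in $f$ and only involves the monomials of degree $n$. The number $\theta$ is the average coefficient of the permutation monomials in $f$. It corresponds to $1-\kappa$ in \cite{malik}, and we will not assume that it is known. For an $(n,\rho)$-APC,
\begin{equation} \label{eq:theta}
\|f\|/\sqrt{n!}\le|\theta|/\rho.
\end{equation}

\begin{prop} \label{prop:expectation}
For all $\Hbf\in\Cb^{h\times h}$ we have $\Eb[\hat f(\Hbf)]=\theta\per(\Hbf)$.
\end{prop}
\begin{proof}
Suppose $\alpha$ has total degree $n$, row sums $r=(r_i)$ and column sums $c=(c_j)$. The contribution of $\Abf^\alpha$ to \eqref{eq:f-hat} depends on the roots of unity through the factor
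\begin{equation} \label{eq:character}
\chi_{r,c}\defeq\prod_{i=1}^n s_1(i)^{r_i-1}\prod_{j=1}^n s_2(j)^{c_j-1}.
\end{equation}
Since $0\le r_i,c_j\le n$, these random variables are orthonormal for distinct $(r,c)$. In particular, $\chi_{r,c}$ has mean zero unless $\alpha$ is a permutation matrix. In that case $\Eb[(\Pbf_1\Abf\Pbf_2^\top)^\alpha]=\per(\Abf)/n!$ for every $\Abf$. The claim follows because $\per(x\Hbf\oplus y\Jbf_m)=x^hy^m\,m!\per(\Hbf)$.
\end{proof}

\begin{example} \label{ex:rowsum}
The product of the row sums, $f(\Abf)=\prod_i\sum_ja_{ij}$, has $\theta=1$ and $\|f\|^2=n^n$. It is an APC with $\rho=\sqrt{n!/n^n}\ge e^{-n/2}$, and it takes $O(n^2)$ operations to evaluate. Correctness in expectation is therefore cheap, and everything depends on the second moment.
\end{example}

For $\Bbf\in\Cb^{k\times k}$ and $0\le j\le k$, let $p_j(\Bbf)$ be the largest absolute value of the permanent of a submatrix obtained by deleting $j$ rows and $j$ columns. The empty matrix has permanent $1$. Thus $p_0(\Bbf)=|\per(\Bbf)|$, and $p_j(\Bbf)$ bounds the partial derivatives of order $j$ of the permanent at $\Bbf$. We write $(N)_j\defeq N(N-1)\cdots(N-j+1)$.

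The next proposition handles formulas that contain only permutation monomials. Its proof uses the following standard facts about the symmetric group; see \cite{diaconis}. The irreducible representations $\Ubf_\lambda$ of $S_N$ are indexed by partitions $\lambda$ of $N$ and can be taken real orthogonal. The dimension $d_\lambda$ is the number of standard Young tableaux of shape $\lambda$. By Young's rule, $\Ubf_\lambda$ has a nonzero vector fixed by $S_{N-j}$ if and only if $\lambda_1\ge N-j$, and in that case it occurs in the permutation representation on $j$-tuples of distinct elements of $[N]$.

\begin{prop} \label{prop:symmetric}
Let $k\ge0$ and $N\ge\max(1,4k^3)$. Let $\varphi:S_N\to\Cb$, and let $\Bbf\in\Cb^{k\times k}$ have entries of modulus at most $1$. For injections $I,I':[k]\to[N]$, put
\[
X_{\varphi,\Bbf}(I,I')\defeq\frac1{(N-k)!}\sum_{\tau\in S_k}\Big(\prod_{a=1}^kb_{a\tau(a)}\Big)\sum_{\sigma:\ \sigma\circ I=I'\circ\tau}\varphi(\sigma).
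\]
If $I$ and $I'$ are independent and uniformly random, then, with $\|\varphi\|_2^2\defeq\sum_\sigma|\varphi(\sigma)|^2$,
\[
\Eb|X_{\varphi,\Bbf}(I,I')|^2\le\frac{\|\varphi\|_2^2}{N!}\max_{0\le j\le k}\Big(\frac{4k^3}{N}\Big)^jp_j(\Bbf)^2 .
\]
\end{prop}
\begin{proof}
For $k=0$ this is the Cauchy--Schwarz inequality, so let $k\ge1$. Put
\[
\psi(\sigma)\defeq\frac1{(N-k)!}\prod_{i=1}^N(\Bbf\oplus\Jbf_{N-k})_{i\sigma(i)},
\qquad
\tilde\psi(\lambda)\defeq\sum_\sigma\psi(\sigma)\Ubf_\lambda(\sigma).
\]
Take $I,I'$ to be the restrictions to $[k]$ of independent uniform permutations $\pi,\pi'$. Then $X_{\varphi,\Bbf}=\sum_\sigma\varphi(\pi'\sigma\pi^{-1})\psi(\sigma)$. Under left and right translation, the functions on $S_N$ split into pairwise inequivalent irreducible subspaces of dimensions $d_\lambda^2$. Let $\varphi_\lambda$ and $\psi_\lambda$ be the corresponding components. Schur orthogonality and the Plancherel formula give
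\begin{equation} \label{eq:schur}
\Eb|X_{\varphi,\Bbf}|^2=\sum_\lambda\frac{\|\varphi_\lambda\|_2^2\,\|\psi_\lambda\|_2^2}{d_\lambda^2}
=\sum_\lambda\frac{\|\varphi_\lambda\|_2^2}{N!}\cdot\frac{\|\tilde\psi(\lambda)\|_F^2}{d_\lambda}.
\end{equation}

Fix $\lambda$ and put $j\defeq N-\lambda_1$. Since $\psi$ is invariant under permutations of the last $N-k$ indices, $\tilde\psi(\lambda)=0$ unless $j\le k$. In that case $\|\tilde\psi(\lambda)\|_F\le\|\Kbf\|_F$, where $\Kbf$ is indexed by $j$-tuples $u,v$ of distinct elements and has entries $\sum_{\sigma:\,\sigma(u)=v}\psi(\sigma)$. Such an entry vanishes unless $u$ and $v$ take values in $[k]$ at the same positions. If there are $i$ such positions, the entry has modulus at most $p_i(\Bbf)/(N-k)_{j-i}$. There are $\binom ji(k)_i^2(N-k)_{j-i}^2$ such pairs $(u,v)$. Hence
\[
\|\tilde\psi(\lambda)\|_F^2\le\sum_{i=0}^j\binom jik^{2i}p_i(\Bbf)^2\le(2k^2)^j\max_{i\le j}p_i(\Bbf)^2 .
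\]
We get a standard tableau of shape $\lambda$ by starting the first row with $1,\ldots,j$ and filling the lower rows in increasing order with any $j$ of the other numbers. So $d_\lambda\ge\binom{N-j}{j}\ge(N/2k)^j$. As $4k^3\le N$, it follows that
\[
\frac{\|\tilde\psi(\lambda)\|_F^2}{d_\lambda}\le\Big(\frac{4k^3}N\Big)^j\max_{i\le j}p_i(\Bbf)^2\le\max_{i\le k}\Big(\frac{4k^3}N\Big)^ip_i(\Bbf)^2 .
\]
Inserting this in \eqref{eq:schur} completes the proof.
\end{proof}

A general formula also contains monomials that use some rows or columns several times and others not at all. They do not change the form of the bound.

\begin{prop} \label{prop:moment}
Suppose $\eta\defeq10^6h^8/\sqrt n\le1$, and let $\Hbf\in\Cb^{h\times h}$ have entries of modulus at most $1$. For every entire $f$ with $\|f\|<\infty$,
\[
\big(\Eb|\hat f(\Hbf)|^2\big)^{1/2}\le\frac{2\|f\|}{\sqrt{n!}}\max_{0\le j\le h}\eta^jp_j(\Hbf).
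\]
\end{prop}
\begin{proof}
For vectors $r,c$ of $n$ nonnegative integers, each with sum $n$, let $f_{r,c}$ be the part of $f$ whose exponent matrices have row sums $r$ and column sums $c$. Put
\[
Z_{r,c}\defeq\frac1{m!}[x^hy^m]\,f_{r,c}\big(\Pbf_1(x\Hbf\oplus y\Jbf_m)\Pbf_2^\top\big).
\]
Then $\hat f(\Hbf)=\sum_{r,c}\chi_{r,c}Z_{r,c}$. The variables \eqref{eq:character} are orthonormal and independent of the permutations, so $\Eb|\hat f(\Hbf)|^2=\sum_{r,c}\Eb|Z_{r,c}|^2$. Also $\sum_{r,c}\|f_{r,c}\|^2\le\|f\|^2$. It is therefore enough to fix $(r,c)$ and prove the bound for $Z\defeq Z_{r,c}$, with $\|f_{r,c}\|$ in place of $\|f\|$.

\emph{Step 1: Slots.} Give row $i$ a set of $r_i$ slots and column $j$ a set of $c_j$ slots. There are $n$ row slots and $n$ column slots. For a bijection $\sigma$ from row slots to column slots, let $\alpha(\sigma)_{ij}$ count the slots of row $i$ that are sent to slots of column $j$. Write $r!\defeq\prod_ir_i!$ and $c!\defeq\prod_jc_j!$. Each $\alpha$ with margins $(r,c)$ comes from exactly $r!\,c!/\alpha!$ bijections. With $\varphi(\sigma)\defeq f_{\alpha(\sigma)}\,\alpha(\sigma)!/\sqrt{r!\,c!}$, this gives
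\begin{equation} \label{eq:slots}
f_{r,c}(\Abf)=\frac1{\sqrt{r!\,c!}}\sum_\sigma\varphi(\sigma)\Abf^{\alpha(\sigma)},\qquad\|\varphi\|_2=\|f_{r,c}\|.
\end{equation}
Call row $i$ and its slots \emph{exceptional} if $r_i\ne1$, and likewise for columns. Since $\sum_ir_i=n$, there are as many exceptional row slots as exceptional rows, and the same holds for columns. Let $w$ be the larger of the numbers of exceptional rows and exceptional columns. Since $p!\ge2^{p/2}$ for $p\ge2$,
\begin{equation} \label{eq:w}
r!\,c!\ge2^{w/2}.
\end{equation}

\emph{Step 2: Patterns.} The variable $Z$ depends only on the restrictions $I,I'$ of $\pi_1,\pi_2$ to $[h]$. Let $V$ be the set of slots of the rows $I([h])$, and $V'$ the set of slots of the columns $I'([h])$. A bijection $\sigma$ in \eqref{eq:slots} can contribute to $Z$ only if $|V|=h$ and $\sigma(V)=V'$. We then call $(I,I',\sigma)$ \emph{admissible}. Each of the $h$ pairs $(u,\sigma(u))$ with $u\in V$ has a position $(a,b)\in[h]^2$, defined by $u$ being a slot of row $I(a)$ and $\sigma(u)$ a slot of column $I'(b)$. The contribution of $\sigma$ is $\varphi(\sigma)/(m!\sqrt{r!\,c!})$ times the product of the entries of $\Hbf$ in these positions.

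The \emph{pattern} of an admissible triple is the following set of records.
\begin{enumerate}[(a)]
\item For each pair $(u,\sigma(u))$ with $u\in V$ that contains an exceptional slot, record its position $(a,b)$ and its two slots, but write the symbol $*$ in place of a slot that is not exceptional.
\item Record $(a,I(a))$ for each $a$ with $r_{I(a)}=0$, and $(b,I'(b))$ for each $b$ with $c_{I'(b)}=0$.
\end{enumerate}
The \emph{order} $\ell$ of the pattern is the number of records of type (a). A row index $a\in[h]$ is absent from the pattern exactly when row $I(a)$ has a single slot and that slot lies in one of the $h-\ell$ unrecorded pairs. So the pattern mentions exactly $\ell$ row indices of $\Hbf$, and likewise exactly $\ell$ column indices. In particular, it has at most $\ell$ row records and at most $\ell$ column records of type (b). The number of patterns of order $\ell$ is thus at most
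\begin{equation} \label{eq:count}
\big(h^2(w+1)^2\big)^\ell(hw+1)^{2\ell}\le\big(h(w+1)\big)^{4\ell}.
\end{equation}
Write $Z=\sum_{\mathcal P}Z_{\mathcal P}$, where $Z_{\mathcal P}(I,I')$ collects the contributions of the admissible triples $(I,I',\sigma)$ with pattern $\mathcal P$.

\emph{Step 3: One pattern.} Fix a pattern $\mathcal P$ of order $\ell$, and let $\Bbf$ be the submatrix of $\Hbf$ on the indices that $\mathcal P$ does not mention. Let $\xi$ denote the restriction of $(I,I')$ to the mentioned indices. We have $Z_{\mathcal P}=0$ unless $\xi$ comes from some triple with pattern $\mathcal P$, so we only consider such $\xi$. A row or column that is not exceptional has a single slot. Hence $\xi$ determines the $\ell$ recorded pairs completely. They form a partial bijection $\sigma_\xi$, which covers all the slots of the rows and columns in the range of $\xi$. Let $\varphi_\xi$ be the restriction of $\varphi$ to the bijections that extend $\sigma_\xi$. After numbering the uncovered slots, it is a function on $S_{n-\ell}$.

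Two different choices of $\xi$ can only differ at an index whose slot was recorded as $*$. They then give different partners to the same exceptional slot, so no bijection extends both partial bijections. Therefore
\begin{equation} \label{eq:disjoint}
\sum_\xi\|\varphi_\xi\|_2^2\le\|\varphi\|_2^2 .
\end{equation}
Given $\xi$, we have $Z_{\mathcal P}=0$ unless the remaining values of $I$ and $I'$ are rows and columns that are not exceptional. These values can then be regarded as injections $I_0,I_0'$ from the $h-\ell$ row and column indices of $\Bbf$ into the $n-\ell$ uncovered slots. The triple $(I,I',\sigma)$ is admissible with pattern $\mathcal P$ exactly when $\sigma$ extends $\sigma_\xi$ and maps the range of $I_0$ onto that of $I_0'$. Since $(n-\ell)-(h-\ell)=m$, and the $\ell$ recorded entries of $\Hbf$ have modulus at most $1$,
\[
|Z_{\mathcal P}(I,I')|\le(r!\,c!)^{-1/2}\,|X_{\varphi_\xi,\Bbf}(I_0,I_0')|.
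\]
We square, sum over $(I,I')$, and enlarge the sum to all $(n-\ell)_{h-\ell}^2$ pairs of injections $I_0,I_0'$. Proposition~\ref{prop:symmetric} applies with $N=n-\ell$ and $k=h-\ell$, for which $4k^3/N\le4h^3/n\le\eta^2$. Moreover, $p_j(\Bbf)\le p_{j+\ell}(\Hbf)$. With $\mu_\ell\defeq\max_{0\le j\le h-\ell}\eta^jp_{j+\ell}(\Hbf)$, we get
\begin{equation} \label{eq:one-pattern}
\Eb|Z_{\mathcal P}|^2\le\frac{(n-\ell)_{h-\ell}^2}{r!\,c!\,(n)_h^2}\sum_\xi\frac{\|\varphi_\xi\|_2^2}{(n-\ell)!}\,\mu_\ell^2
\le\frac{\|\varphi\|_2^2}{n!}\cdot\frac{\mu_\ell^2}{r!\,c!\,(n)_\ell},
\end{equation}
where the second inequality uses \eqref{eq:disjoint} and $(n)_h=(n)_\ell(n-\ell)_{h-\ell}$.

\emph{Step 4: Summing over patterns.} We have $(n)_\ell\ge(n/2)^\ell$. The triangle inequality in $L^2$, together with \eqref{eq:w}, \eqref{eq:count} and \eqref{eq:one-pattern}, gives
\[
\big(\Eb|Z|^2\big)^{1/2}\le\frac{\|f_{r,c}\|}{\sqrt{n!}}\sum_{\ell=0}^h2^{-w/4}\big(h(w+1)\big)^{4\ell}\Big(\frac2n\Big)^{\ell/2}\mu_\ell .
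\]
For $\ell\ge1$ we have $2^{w/(16\ell)}\ge1+w/(24\ell)\ge(w+1)/(24h)$. So $2^{-w/4}(w+1)^{4\ell}\le(24h)^{4\ell}$, and this also holds for $\ell=0$. Since $24^4\sqrt2<10^6/2$, the $\ell$th summand is at most
\[
(\eta/2)^\ell\mu_\ell\le2^{-\ell}\max_{0\le j\le h}\eta^jp_j(\Hbf).
\]
Summing over $\ell$ proves the claim.
\end{proof}

To interpret the bound, suppose $\boldsymbol\Delta$ has entries of modulus at most $\varepsilon$. Expanding the permanent gives
\begin{equation} \label{eq:perturbation}
|\per(\Hbf+\boldsymbol\Delta)-\per(\Hbf)|\le\sum_{j=1}^h(h^2\varepsilon)^jp_j(\Hbf).
\end{equation}
By \eqref{eq:theta}, the bound on $\hat f(\Hbf)/\theta$ is thus $2/\rho$ times a bound of the kind obeyed by an algorithm with backward error of about $\eta$. For fixed $\Hbf$, we can make $\eta$ as small as we like by increasing $n$, even though the formula becomes no more accurate.

\subsection{In finite precision arithmetic} \label{sec:finite}

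\begin{prop} \label{prop:precision}
Let $f$ be an $(n,\rho)$-APC. Suppose the entries of $\Hbf$ have modulus at most $1$ and lie in a fixed finite set of algebraic numbers. Then $|\hat f(\Hbf)|\le2^{O(n^2)}$. Given the random choices and an oracle that evaluates $f$, we can compute $\hat f(\Hbf)$ to within $2^{-b}$ in time polynomial in $n$ and $b$.
\end{prop}
\begin{proof}
By the Cauchy--Schwarz inequality,
\[
|f(\Abf)|\le\|f\|\Big(\sum_\alpha|\Abf^\alpha|^2/\alpha!\Big)^{1/2}=\|f\|\,e^{\|\Abf\|_F^2/2}.
\]
So $|f|\le D\defeq2^{n^2}e^{2n^2}$ on matrices with entries of modulus at most $2$. Let $\Phi(x,y)$ be the function whose coefficient is extracted in \eqref{eq:f-hat}. By Cauchy's estimate, $|[x^iy^j]\Phi|\le2^{-i-j}D$, which proves the first claim.

For $K>n$, the average of $x^{-h}y^{-m}\Phi(x,y)$ over all pairs of $K$th roots of unity equals $\sum_{i,j\ge0}[x^{h+iK}y^{m+jK}]\Phi$. This differs from $[x^hy^m]\Phi$ by at most $6D\cdot2^{-K}$, so $K=O(n^2+b)$ suffices. Cauchy's estimate also bounds the partial derivatives of $f$ by $2D$ on matrices with entries of modulus at most $3/2$. It is therefore enough to round the $K^2$ arguments and values of $f$ to $O(n^2+b)$ bits.
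\end{proof}

\section{Exact counting from approximate formulas} \label{sec:counting}

Proposition~\ref{prop:moment} is useful when the numbers $p_j(\Hbf)$ are not much larger than the permanent itself. Section~\ref{sec:instances} constructs hard matrices with this property, and Section~\ref{sec:main} proves the main theorems. Section~\ref{sec:nonholomorphic} treats two further classes of estimators.

\subsection{Well-conditioned instances} \label{sec:instances}

By a \emph{cubic} with $T$ monomials we mean a function $g:\mathbb F_2^v\to\mathbb F_2$ given as a sum of $T\ge1$ monomials $x_ax_bx_c$. Indices may repeat, so linear and quadratic monomials are included. Its \emph{bias} is
\[
\beta\defeq2^{-v}\sum_{x\in\mathbb F_2^v}(-1)^{g(x)}.
\]
Either $\beta=0$ or $|\beta|\ge2^{-v}$. We discard variables that do not occur, which does not change $\beta$.

\begin{prop} \label{prop:instances}
There is an absolute constant $L\ge1$ with the following property. Given a cubic with $T$ monomials and bias $\beta$, and an integer $t\ge1$, we can construct in time polynomial in $T$ and $t$ a rational number $\Omega>0$ and a matrix $\Hbf\in\Cb^{h\times h}$, with $h=O(T^2t^5)$, such that
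\begin{enumerate}[(i)]
\item the entries of $\Hbf$ have modulus at most $1$ and lie in a fixed finite set of algebraic numbers,
\item $\per(\Hbf)=\Omega\beta$, and
\item $p_j(\Hbf)\le\Omega L^j\max(|\beta|,2^{-t})$ for all $0\le j\le h$.
\end{enumerate}
\end{prop}
\begin{proof}
\emph{Step 1: A graph.} Put $q\defeq18t+1$. Write each variable as a sum of $q$ \emph{shares}, $x_a=y_{a1}+\cdots+y_{aq}$, and denote this substitution by $x(y)$. Then $g(x(y))$ is a sum of $Tq^3$ \emph{terms}, each a product of three shares. For a share with $N$ occurrences in the terms, counted with multiplicity, take an $N\times N$ grid graph. Its $i$th diagonal vertex is the \emph{port} of the $i$th occurrence. For each term, add a vertex and join it to the ports of its three occurrences. We have $2\le N\le3Tq^2$, and there are $3Tq^3$ occurrences in all. So the graph has $O(T^2q^5)$ vertices, with degrees between $2$ and $5$.

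Each vertex $\nu$ carries a function $F_\nu$ of the bits on its edges. For a grid vertex, $F_\nu$ is $1$ if the bits are all equal and $0$ otherwise. For a term vertex, $F_\nu=(-1)^{z_1z_2z_3}$. Since each grid is connected, summing over all assignments $z$ of bits to the edges gives
\begin{equation} \label{eq:network}
\sum_z\prod_\nu F_\nu(z)=\sum_y(-1)^{g(x(y))}=2^{vq}\beta.
\end{equation}

\emph{Step 2: A matrix.} We view the columns of a matrix as variables and its rows as linear forms in them. The permanent of a square matrix is then the coefficient of the product of all the variables in the product of all the rows.

Orient the edges arbitrarily, and give each edge $e$ two variables $u_{e0},u_{e1}$. For a bit $z$, put $u_{\nu e}(z)\defeq u_{ez}$ if $\nu$ is the tail of $e$, and $u_{\nu e}(z)\defeq u_{e,1-z}$ if $\nu$ is the head. For a vertex $\nu$ of degree $k$, consider the form
\[
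G_\nu\defeq\sum_{z\in\{0,1\}^k}F_\nu(z)\prod_{e\ni\nu}u_{\nu e}(z_e).
\]
Up to renaming variables there are only five such forms. The $k$th powers of rational linear forms span all forms of degree $k$. So for each of the five we can fix an expression $G_\nu=\Lambda_1^k+\cdots+\Lambda_d^k$, where the $\Lambda_i$ are linear forms in the same variables with algebraic coefficients.

Give $\nu$ a set of $k(d-1)$ \emph{private} variables, and let $W$ be their sum. Give $\nu$ the $kd$ rows $\delta(\Lambda_i-\zeta W)$, where $i\in[d]$ and $\zeta^k=-1$. Here $\delta>0$ is a rational constant small enough for (i) to hold. The product of these rows is $\delta^{kd}\prod_i(\Lambda_i^k+W^k)$. In it, the coefficient of the product of the private variables is
\begin{equation} \label{eq:gadget}
\gamma_\nu G_\nu,\qquad\gamma_\nu\defeq\delta^{kd}\,(k(d-1))!.
\end{equation}
Let $\Hbf$ consist of all these rows and variables. Each vertex has $k$ more rows than private variables, and the degrees sum to the number of edge variables. So $\Hbf$ is square, of size $O(T^2t^5)$. The two ends of an edge $e$ supply $u_{e0}u_{e1}$ exactly when they use the same bit. By \eqref{eq:network} and \eqref{eq:gadget}, (ii) holds with $\Gamma\defeq\prod_\nu\gamma_\nu$ and $\Omega\defeq2^{vq}\Gamma$.

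\emph{Step 3: Deleting rows and columns.} Delete $j$ rows and $j$ columns. Call a vertex \emph{faulty} if it loses a row or a private variable, or if one of its edges loses a variable. Call it \emph{intact} otherwise. There are at most $3j$ faulty vertices. A \emph{boundary edge} is an edge with exactly one faulty end; it keeps both its variables.

Set the deleted variables to zero, and at each vertex extract the coefficient of the product of the remaining private variables. An intact vertex gives \eqref{eq:gadget}. A faulty vertex $\nu$ gives a polynomial in the variables of its edges, and up to renaming there are finitely many possibilities. So the absolute values of its coefficients sum to at most $C\gamma_\nu$, for an absolute constant $C\ge1$.

Expand the product of the polynomials of the faulty vertices into monomials. The intact end of a boundary edge supplies exactly one of the two variables of that edge. So a monomial can contribute only if it supplies exactly one as well, and it then prescribes the bit on that edge. It follows that the permanent of the submatrix has modulus at most
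\begin{equation} \label{eq:pinned}
C^{3j}\,\Gamma\max_b|\Sigma(b)|,\qquad\Sigma(b)\defeq\sum_z\prod_{\nu\text{ intact}}F_\nu(z).
\end{equation}
Here $b$ assigns bits to the boundary edges, and $z$ ranges over the extensions of $b$ to the edges with two intact ends.

\emph{Step 4: Bounding $\Sigma(b)$.} We may assume that $\Sigma(b)\ne0$. Call a share \emph{touched} if its grid contains a faulty vertex or is adjacent to one. Consider the connected components of the intact part of a grid. In a nonzero summand, all edges that meet one component carry the same bit. If the share is touched, then every component meets a boundary edge, because the grid is connected, and so its bit is determined by $b$. If the share is untouched, there is one component and its bit is free. No two term vertices are adjacent, so these bits determine $z$. Thus $\Sigma(b)$ is a sum of signs, one for each assignment to the untouched shares. In particular,
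\begin{equation} \label{eq:crude}
|\Sigma(b)|\le2^{vq}.
\end{equation}

Now suppose $j\le t$. Call a port \emph{good} if its row and its column of the grid contain no faulty vertex. The row of one good port meets the column of any other, so all the good ports of a grid lie in one component. Define the \emph{value} of a touched share to be the bit of that component, or $0$ if there is no good port. Call a term \emph{regular} if its vertex is intact and its three ports are good. A regular term contributes the same sign as in \eqref{eq:network}, with the touched shares set to their values.

A faulty grid vertex spoils at most two ports, and a faulty term vertex spoils one term. So at most $6j$ terms are irregular. Let $\mathcal K$ be the set of shares that occur in irregular terms. Then $|\mathcal K|\le18j<q$, and $\mathcal K$ contains every touched share. The factor contributed by an irregular term is a sign that depends only on $b$ and on the shares in $\mathcal K$. Consequently,
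\[
\Sigma(b)=\sum_{y\in\mathbb F_2^{vq}}\omega(y_{\mathcal K})\,(-1)^{g(x(y))}
\]
for a function $\omega$ with values in $\{0,\pm1\}$. This function vanishes unless the touched shares equal their values, and it corrects the signs of the irregular terms. Every variable $x_a$ has a share outside $\mathcal K$. So for fixed $y_{\mathcal K}$, the vector $x(y)$ is uniformly distributed on $\mathbb F_2^v$ as the other shares vary. Hence
\begin{equation} \label{eq:fine}
|\Sigma(b)|\le2^{vq}|\beta|\qquad\text{if }j\le t.
\end{equation}
Combining \eqref{eq:pinned} with \eqref{eq:fine} for $j\le t$, and with \eqref{eq:crude} and $1\le2^j2^{-t}$ for $j>t$, proves (iii) with $L\defeq2C^3$.
\end{proof}

Take $t=v$. By \eqref{eq:perturbation} and (iii), changing each entry of $\Hbf$ by up to $1/(5Lh^2)$ changes the permanent by at most $\frac14\Omega\max(|\beta|,2^{-v})$. The sign of $\beta$ therefore survives any such perturbation, even when $\beta$ is exponentially small.

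\subsection{From approximate to exact computation} \label{sec:main}

We first recall how counting reduces to cubics. The size of a Boolean circuit is its number of inputs and gates. Suppose a circuit $\mathcal C$ of size $S$ has $k$ inputs and $N$ satisfying assignments. For an integer $0\le u\le2^k$, let $\mathcal C_u(x,0)\defeq1-\mathcal C(x)$, and let $\mathcal C_u(x,1)$ be $1$ exactly when $x$, read in binary, is less than $u$. Then $\sum_{x,x'}(-1)^{\mathcal C_u(x,x')}=2(N-u)$.

Build $\mathcal C_u$ from $O(S)$ NAND gates. Take a variable $z_i$ for each input and each gate, and a further variable $z_i'$ for each gate. If gate $i$ reads $a(i)$ and $b(i)$, put
\[
g_u\defeq z_{\text{output}}+\sum_{\text{gates }i}z_i'\big(z_i+1+z_{a(i)}z_{b(i)}\big).
\]
Summing $(-1)^{g_u}$ over the $z_i'$ forces every gate to have its correct value. So $g_u$ is a cubic with $O(S)$ monomials and variables, and its bias is
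\begin{equation} \label{eq:bias}
\beta_u=2^{-k-\#\text{gates}}\,(N-u).
\end{equation}

\begin{theorem} \label{thm:main}
There are an absolute constant $c_0>0$ and a randomized algorithm with the following property. Given $n$, $\rho$, an oracle that evaluates an $(n,\rho)$-APC, and a Boolean circuit of size $S\le c_0n^{1/112}$, the algorithm outputs the exact number of satisfying assignments with probability at least $2/3$. Its running time is polynomial in $n$ and $1/\rho$.
\end{theorem}
\begin{proof}
By \eqref{eq:bias} and binary search on $u$, it suffices to decide whether the bias $\beta$ of a cubic with $O(S)$ monomials and $v=O(S)$ variables is negative, zero or positive. A success probability of $4/5$ is enough, since each decision can be repeated $O(\log n)$ times and settled by majority.

Apply Proposition~\ref{prop:instances} with $t=v$. Then $h=O(S^7)$, so $\eta=O(S^{56}/\sqrt n)$, and $\eta L\le1$ if $c_0$ is small enough. Put $\mu\defeq\max(|\beta|,2^{-v})$. Propositions~\ref{prop:expectation}, \ref{prop:moment} and~\ref{prop:instances}, together with \eqref{eq:theta}, give
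\begin{equation} \label{eq:moments}
\Eb[\hat f(\Hbf)/\Omega]=\theta\beta,\qquad\big(\Eb|\hat f(\Hbf)/\Omega|^2\big)^{1/2}\le2|\theta|\mu/\rho.
\end{equation}
To find $\theta$, we also apply the scheme to the $1\times1$ matrix $[1]$. This gives
\begin{equation} \label{eq:calibration}
\Eb[\hat f([1])]=\theta,\qquad\big(\Eb|\hat f([1])|^2\big)^{1/2}\le2|\theta|/\rho.
\end{equation}
Let $Y$ and $Y_0$ be the averages of $\lceil4000/\rho^2\rceil$ independent copies of $\hat f(\Hbf)/\Omega$ and $\hat f([1])$, respectively. By Chebyshev's inequality, with probability at least $4/5$ we have both $|Y-\theta\beta|\le|\theta|\mu/10$ and $|Y_0-\theta|\le|\theta|/10$. In that case
\[
\Big|\frac Y{Y_0}-\beta\Big|\le\frac{|Y-\theta\beta|+|\beta|\,|Y_0-\theta|}{|Y_0|}\le\frac29\,\mu.
\]
Since $\beta=0$ or $|\beta|\ge2^{-v}$, comparing the real part of $Y/Y_0$ with $\pm2^{-v-1}$ gives the right answer, with room to spare for rounding. Finally, $\Omega$ has polynomially many bits, and $|\theta|\ge\rho/\sqrt{n!}$ by \eqref{eq:theta}. So a number of bits polynomial in $n$ and $\log(1/\rho)$ is enough, and Proposition~\ref{prop:precision} supplies them.
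\end{proof}

Suppose that for all large $n$ there is an $(n,n^{-O(1)})$-APC, and that these can be evaluated in polynomial time. Theorem~\ref{thm:main} then gives $\mathsf P^{\sP}=\mathsf{BPP}$. In particular, the permanent of every integer matrix can be computed exactly in randomized polynomial time. If the APCs are given by arithmetic circuits of polynomial size and formal degree, with Gaussian rational constants of polynomial length, then $\mathsf P^{\sP}\subseteq\mathsf{P/poly}$.

When $\rho$ is much smaller, averaging is too slow, but the second moment itself reveals $|\beta|$. To estimate it we use Stockmeyer's theorem \cite{stockmeyer}: the average of a nonnegative function on $\{0,1\}^M$ that is computable in polynomial time can be approximated to within any fixed factor greater than $1$ in randomized polynomial time with an $\mathsf{NP}$ oracle, with exponentially small failure probability.

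\begin{theorem} \label{thm:small}
Let $0<\gamma<1/112$. Suppose that for all large $n$ there is an $(n,2^{-n^\gamma})$-APC, and that these can be evaluated in deterministic polynomial time. Then $\mathsf P^{\sP}\subseteq\mathsf{BPP}^{\mathsf{NP}}$, and the polynomial hierarchy collapses to its third level.
\end{theorem}
\begin{proof}
Consider a circuit of size $S$ and one of the cubics $g_u$, with $v$ variables and bias $\beta$. Put $\rho\defeq2^{-n^\gamma}$ and $e\defeq\lceil4\log_2(2/\rho)\rceil$. The sum of $e$ copies of $g_u$ on disjoint sets of variables has bias $\beta^e$. Apply Proposition~\ref{prop:instances} to this sum with $t=(v+2)e$. Then $h=O((Se)^7)$. Since $e=O(n^\gamma)$ and $\gamma<1/112$, we can choose $n$ polynomial in $S$ so that $\eta L\le1$.

Put $\mu\defeq\max(|\beta|,2^{-v-2})$. Now \eqref{eq:moments} holds with $\beta^e$ and $\mu^e$ in place of $\beta$ and $\mu$, and \eqref{eq:calibration} holds unchanged. A second moment is at least the squared modulus of the mean, so
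\[
R\defeq\frac{\Eb|\hat f(\Hbf)/\Omega|^2}{\Eb|\hat f([1])|^2}
\qquad\text{satisfies}\qquad
(\rho/2)^2|\beta|^{2e}\le R\le(2/\rho)^2\mu^{2e}.
\]
By Proposition~\ref{prop:precision}, both random variables are bounded by $2^{\mathrm{poly}(n)}$ and can be computed to any polynomial number of bits. The random choices can be generated from polynomially many fair bits with total variation error $2^{-\mathrm{poly}(n)}$, for any desired polynomial. So up to additive errors that are negligible next to $|\theta|^2\rho^24^{-t}$, both second moments are averages to which Stockmeyer's theorem applies. We thereby obtain a number $\tilde R$ that obeys the bounds on $R$ up to a factor of $2$. Since $(2/\rho)^{1/e}\le2^{1/4}$ and $e\ge4$, a sufficiently accurate value $\tilde\beta$ of $\tilde R^{1/(2e)}/\sqrt2$ satisfies
\[
|\beta|/2\le\tilde\beta\le\mu.
\]
Thus $\beta=0$ if and only if $\tilde\beta\le2^{-v-2}$, and otherwise $|\beta|/2\le\tilde\beta\le|\beta|$.

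Start with $u=0$. As long as $\beta_u\ne0$, \eqref{eq:bias} gives us a number $d$ with $(N-u)/2\le d\le N-u$, and we replace $u$ by $u+\lceil d\rceil$. This keeps $u\le N$ and reaches $u=N$ in $O(S)$ steps. Hence $\mathsf P^{\sP}\subseteq\mathsf{BPP}^{\mathsf{NP}}$. The latter class lies in the third level of the polynomial hierarchy, and the whole hierarchy lies in $\mathsf P^{\sP}$ by Toda's theorem \cite{toda}.
\end{proof}

\subsection{Real matrices and squared permanents} \label{sec:nonholomorphic}

The formulas in \cite{malik} are real, and the quantity that arises in boson sampling is $|\per(\Gbf)|^2$, whose mean is $n!$. Our results carry over to both settings when the degree of the estimator does not exceed the degree of the quantity it estimates.

\begin{prop} \label{prop:nonholomorphic}
Fix $\tau<1$. For large $n$, the conclusion of Theorem~\ref{thm:main} holds, with running time polynomial in $n$, if the oracle evaluates a polynomial $Q$ of either of the following kinds.
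\begin{enumerate}[(i)]
\item $Q$ has degree at most $n$ in the entries of a real matrix, and $\Eb|Q(\Gbf)-\per(\Gbf)|^2\le\tau^2n!$ for a real standard Gaussian matrix $\Gbf$.
\item $Q$ has degree at most $2n$ in the real and imaginary parts of the entries of a complex matrix, and $\Eb\big|Q(\Gbf)-|\per(\Gbf)|^2\big|^2\le\tau^2(n!)^2$ for a complex standard Gaussian matrix $\Gbf$.
\end{enumerate}
\end{prop}
\begin{proof}
We use the Hermite expansion; see \cite{janson}. For real Gaussian matrices there is an orthogonal basis of polynomials of the form $\Abf^\alpha+(\text{lower degree})$, with squared norms $\alpha!$. For complex Gaussian matrices there is one of the form $\Abf^\alpha\overline\Abf{}^{\alpha'}+(\text{lower degree})$, with squared norms $\alpha!\,\alpha'!$. In both cases, expanding $Q$ in this basis shows that its monomial coefficients are at most $2^{\mathrm{poly}(n)}$ in modulus. We can evaluate $Q$ at complex values $X+iX'$ of its real variables by interpolating the polynomial $z\mapsto Q(X+zX')$ from integer points. Further interpolation gives its homogeneous parts. Only polynomially many bits are lost in this process.

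In case (i), let $f$ be the homogeneous part of $Q$ of degree $n$. The coefficients of $f-\per$ are the top degree Hermite coefficients of $Q-\per$. So $\|f-\per\|\le\tau\sqrt{n!}$, and Theorem~\ref{thm:main} applies to $f$ with $\rho\defeq\sqrt{1-\tau^2}$.

In case (ii), write $Q$ as a polynomial in $\Abf$ and $\overline\Abf$, replace $\overline\Abf$ by an independent matrix of variables $\Bbf$, and let $f(\Abf,\Bbf)$ be the part that has degree $n$ in each argument. The same reasoning gives $\|f-\per\otimes\per\|\le\tau\,n!$ in the norm \eqref{eq:norm} on $2n^2$ variables. So $\theta\defeq\langle f,\per\otimes\per\rangle/(n!)^2$ satisfies $|\theta|\ge1-\tau$ and $\|f\|/n!\le|\theta|/\rho$.

Apply Definition~\ref{def:RandAPC} to both arguments independently, with input $\Hbf$ in the first and $[1]$ in the second. By Proposition~\ref{prop:expectation} and linearity, the result has mean $\theta\per(\Hbf)$. Proposition~\ref{prop:moment} bounds the norm of a linear operator between Hilbert spaces, and such norms multiply under tensor products. The root mean square of the result is therefore at most $(4|\theta|/\rho)\max_j\eta^jp_j(\Hbf)$. It can be computed as in Proposition~\ref{prop:precision}, with four auxiliary variables instead of two. The proof of Theorem~\ref{thm:main} now applies with $\rho/2$ in place of $\rho$.
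\end{proof}

\section{Conclusion} \label{sec:conclusion}

We have shown that a holomorphic formula with inverse polynomial correlation with the permanent is, up to polynomial overhead, as useful as an exact one. Random signs, random permutations and padding convert its error into something like a small backward error, and a redundant encoding makes the answer insensitive to that error. Unless the polynomial hierarchy collapses, no family of such formulas that can be evaluated in polynomial time keeps a correlation of $2^{-n^\gamma}$ with the permanent, for any $\gamma<1/112$.

Several questions remain. We have not tried to optimize the exponent $1/112$, and it would be interesting to know whether the correlation $2^{-\Theta(n)}$ in Example~\ref{ex:rowsum} is the best possible for efficient formulas. Our algorithm evaluates $f$ far from typical Gaussian matrices, so a different idea is needed for arbitrary estimators, and hence for the full conjecture in \cite{aa}. Finally, the corresponding question for the bilinear formulas of \cite{malik} is whether a constant relative error can be removed without increasing the exponent of matrix multiplication. That would require a reduction with overhead $n^{o(1)}$, which our method does not provide.

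\end{document}
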